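# How Well Can Causal Effects Be Recovered from Selection Bias?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphical criteria tell us whether a causal effect can be recovered exactly from selection-biased data, but not how much is lost when it cannot. We determine the smallest error that any method can guarantee when the probabilities of entering the sample differ by at most a factor $\Gamma$. In Markovian models the answer depends on the diagram only through one integer $k$, the *selection depth*, which is computable in linear time. The effect can be recovered within a factor $\Gamma^k$, and no better. The minimax error in every Rényi divergence is exactly $k$ times an explicit constant, and the minimax absolute error is of order $\min\{1,\sqrt k\log\Gamma\}$. A single formula achieves all of these bounds. The characterization of Bareinboim and Tian (2015) is the case $k=0$. In semi-Markovian models the lower bounds always hold, and they are attained whenever a polynomial-time extension of their algorithm succeeds.

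## Introduction

Most studies of interventions rely on samples that do not quite represent the population. Sicker patients are more likely to appear in hospital records, and satisfied customers are more likely to answer surveys. The analyst seldom knows these preferences, but can often bound them, for instance by judging that no kind of unit is more than twice as likely to be sampled as another.

Formally, the goal is the effect $P_t(r)=P(r\mid do(t))$ of treatments $T$ on outcomes $R$. The data give only $P(v\mid S=1)$, where $S$ indicates entry into the sample. Bareinboim, Tian, and Pearl (2014) characterized the conditional distributions that such data determine. Bareinboim and Tian (2015) did the same for causal effects in models without latent variables, and gave a sound algorithm, RC, for models with them. Later work treats the completeness of RC and external data (Correa, Tian, and Bareinboim 2019), effects in the selected sub-population (Abouei et al. 2024), ancestral graphs (Chen and Mooij 2026), and restricted distribution classes (Qiu et al. 2026).

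These results answer yes or no, and the negative answer covers very different situations. In $X\to Y\to S$, using $P(y\mid x,S=1)$ for $P_x(y)$ errs by at most a factor $\Gamma$. Now add a measured confounder $X\leftarrow Z\to Y$. The verdict is still "not recoverable" and selection still depends on $Y$ alone, but we will see that no method can guarantee a factor below $\Gamma^2$.

Bounded selection probabilities have been used to bound population means (Aronow and Lee 2013) and to learn robust predictors (Sahoo, Lei, and Wager 2022). Sensitivity bounds exist for selection in single-exposure designs (Smith and VanderWeele 2019) and for confounding in longitudinal ones (Tan 2023). Individual discrete instances can be bounded numerically (Duarte et al. 2024). The work closest to ours studies the condition number of causal identification, which measures how perturbations of $P(v)$ propagate to the effect (Schulman and Srivastava 2016; Gordon et al. 2021). Our question differs in that the perturbation must come from the given selection mechanism, and all estimators compete. To our knowledge, the best achievable error has not been determined for general diagrams. Our contributions are the following:

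- For every Markovian diagram, query and $\Gamma$, we find the exact minimax error in every Rényi divergence, together with an optimal formula (Theorem 2). This contains the main theorem of Bareinboim and Tian (2015) as its zero-error case.
- We find the minimax absolute error up to a constant factor, and exactly in the limit of large depth (Theorem 3). We also find the exact minimax error for causal risk ratios (Theorem 4).
- We extend Theorems 2 and 3 to semi-Markovian diagrams through a procedure that succeeds whenever RC does. It gives the exact Rényi error for a class that includes all diagrams in which no ancestor of $S$ is confounded (Theorem 5).

## Models, Selection Strength, and Recovery Error

We work with structural causal models (Pearl 2000) whose observed variables $V$ have finite domains. The diagram $G$ is acyclic, and the node $S$ has only observed parents and no children. As usual, a mechanism may ignore some of its parents. We write $G_H$ for the subgraph induced by $H$, and call a set *ancestral* if it contains the parents of its members. For disjoint $T,R\subseteq V$, let

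$$P^*=P(\cdot\mid S=1),\qquad A=An(S)\cap V,\qquad D=An(R)_{G_{V\setminus T}}.$$

Note that a directed edge entering $D$ from $V\setminus D$ starts in $T$. Throughout, $\Gamma>1$ and $\varepsilon=\log\Gamma$.

**Definition 1 (Selection Strength)** *A model has strength at most $\Gamma$ if $P^*(v)>0$ for all $v$, and $P(S=1\mid pa_S)\le\Gamma\,P(S=1\mid pa'_S)$ for all $pa_S,pa'_S$.*

We measure error by the total variation distance $\Delta_{TV}$ or by a Rényi divergence

$$\Delta_\alpha(p\|q)=\frac1{\alpha-1}\log\sum_r p(r)^\alpha q(r)^{1-\alpha},\qquad 0<\alpha\le\infty .$$

The limiting cases are the Kullback–Leibler divergence $\Delta_1$ and $\Delta_\infty=\log\max_r p(r)/q(r)$. Each of these measures is convex in $q$, is lower semicontinuous in $(p,q)$, and does not increase when the same map is applied to both arguments. Each $\Delta_\alpha$ is additive over products (van Erven and Harremoës 2014).

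**Definition 2 (Recovery Error)** *An estimator $\psi$ is any rule that, given $G$, $\Gamma$, $t$ and $P^*(v)$, returns a distribution $\psi_t$ on $R$. The recovery error is*

$$\mathrm{Err}_\alpha=\inf_\psi\ \sup\ \Delta_\alpha\big(P_t(R)\,\|\,\psi_t\big).$$

*The supremum is over all finite domains, values $t$, and models compatible with $G$ of strength at most $\Gamma$. The error $\mathrm{Err}_{TV}$ is defined likewise.*

Like recoverability, this is a worst-case notion that assumes unlimited data.

The unit of error comes from a single biased coin. Let $\phi_c(u)=cu/(1-u+cu)$, the map that multiplies odds by $c$, and define

$$\rho_\alpha=\sup_{0<\theta<1}\Delta_\alpha\big(\mathrm{Ber}(\phi_\Gamma(\theta))\,\|\,\mathrm{Ber}(\theta)\big).\tag{1}$$

Elementary calculus gives

$$\rho_\infty=\varepsilon,\qquad \rho_2=2\log\cosh\tfrac\varepsilon2,\qquad \rho_{1/2}=2\log\cosh\tfrac\varepsilon4 .$$

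Call two positive distributions *$\Gamma$-close* if $\max(p/q)\le\Gamma\min(p/q)$. For any disjoint $X,Z\subseteq V$ and any $z$, the distributions $P(x\mid z)$ and $P^*(x\mid z)$ are $\Gamma$-close. Indeed, $P^*(x\mid z)/P(x\mid z)$ is proportional to $P(S=1\mid x,z)$, which is an average of selection probabilities.

In differential privacy, closeness is known as *bounded range* (Durfee and Rogers 2019). Part (i) below is known in that setting (Dong, Durfee, and Rogers 2019; Harrison and Manurangsi 2025). We include a proof for convenience.

**Lemma 1** *Let $p=L(y\mid x)\prod_{j=1}^k p_j(x_j\mid x_{<j})$ and $q=L(y\mid x)\prod_{j=1}^k q_j(x_j\mid x_{<j})$, where $p_j$ and $q_j$ are $\Gamma$-close for every $j$ and $x_{<j}$. Then*

*(i) $\Delta_\alpha(p\|q)\le k\rho_\alpha$;*

*(ii) $\phi_{\Gamma^{-k}}(q(O))\le p(O)\le\phi_{\Gamma^k}(q(O))$ for every event $O$.*

**Proof.** (i) Given $x_{<j}$, the ratio $\Lambda_j=p_j/q_j$ has mean 1 under $q_j$ and lies in some interval $[a,a\Gamma]$. In particular $\Lambda_j\in[1/\Gamma,\Gamma]$, which settles $\alpha=\infty$.

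The expectation of a convex function of $\Lambda_j$ is at most its expectation under the mean-one law on $\{a,a\Gamma\}$. That law is either constant or the law of the likelihood ratio of a pair in (1). Using the functions $z^\alpha$ for $\alpha>1$, $-z^\alpha$ for $\alpha<1$, and $z\log z$ for $\alpha=1$, we obtain $\Delta_\alpha(p_j\|q_j)\le\rho_\alpha$ for every $x_{<j}$. Now sum out $y,x_k,\dots,x_1$ in turn, using the chain rule when $\alpha=1$.

(ii) For any $[0,1]$-valued function $g$, we have $\mathbb E_{p_j}g\le a\Gamma\,\mathbb E_{q_j}g$ and $\mathbb E_{p_j}(1-g)\ge a\,\mathbb E_{q_j}(1-g)$. Hence $\mathbb E_{p_j}g\le\phi_\Gamma(\mathbb E_{q_j}g)$. For $c\ge1$ the map $\phi_c$ is increasing and concave, so

$$\mathbb E_{p_j}\phi_c(g)\le\phi_c(\mathbb E_{p_j}g)\le\phi_{c\Gamma}(\mathbb E_{q_j}g).$$

Backward induction on $j$, with $g=q(O\mid x_{\le j})$, gives the upper bound. Exchanging $p$ and $q$ gives the lower bound. □

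## Recovery Error in Markovian Models

Our starting point is the following result of Bareinboim and Tian (2015, Theorem 2).

**Theorem 1** *In a Markovian diagram, $P^*(v)$ determines $P_t(r)$ in all positive models exactly when $D\cap A=\emptyset$. In that case*

$$P_t(r)=\sum_{d\setminus r}\ \prod_{V_i\in D}P^*(v_i\mid pa_i).\tag{2}$$

It is tempting to keep using Eq. (2) when the condition fails and selection is weak. This can be needlessly inaccurate. Let $Z_1,\dots,Z_n$ be independent $\mathrm{Ber}(\theta)$ parents of both $Y$ and $S$, and let $X\to Y$. Select with probability 1 if all $Z_i=0$ and with probability $1/\Gamma$ otherwise. Let $Y$ be the conjunction of the $Z_i$, flipped with probability $\theta^{n+1}$. As $\theta\to0$, Eq. (2) underestimates $P_x(Y=1)$ by a factor $\Gamma^n$. In contrast, $\sum_zP^*(y\mid x,z)P^*(z)$ is always within a factor $\Gamma$.

Each biased factor can thus cost $\Gamma$ regardless of how many variables it contains, so variables should be grouped. What obstructs grouping is a directed path that leaves $D$ and returns to it through a treatment.

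**Definition 3 (Selection Depth)** *A run of a directed path is a maximal stretch of consecutive vertices in $D$. The level $\ell(V_i)$ is the largest number of runs on a directed path ending at $V_i$, where a single vertex counts as a path. The selection depth $k$ is the largest number of runs on a directed path into $S$. Thus $k=\max_{V_i\in A}\ell(V_i)$, with $k=0$ if $A$ is empty.*

One pass in topological order computes all levels. The level is an example of a *layering*. By this we mean a function $\ell:V\to\{0,1,\dots\}$ that is positive on $D$, never decreases along an edge, and increases along every edge from $T$ to $D$. Given a layering, let $D_j$ be the part of $D$ with $\ell=j$. Let $V_{<j}$, $D_{<j}$ and $T_{<j}$ be the parts of $V$, $D$ and $T$ with $\ell<j$.

**Lemma 2** *For any layering,*

$$P_t(r)=\sum_{d\setminus r}\ \prod_{j\ge1}P(d_j\mid d_{<j},t_{<j}).\tag{3}$$

*For $j>\max_A\ell$, the $j$-th factor is unchanged when $P$ is replaced by $P^*$.*

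**Proof.** Both $V_{<j}$ and $V_{<j}\cup D_j$ are ancestral, so $P(d_j\mid v_{<j})=\prod_{V_i\in D_j}P(v_i\mid pa_i)$. This depends on $v_{<j}$ only through its coordinates in $D\cup T$. It therefore equals $P(d_j\mid d_{<j},t_{<j})$, and Eq. (3) is the truncated factorization.

If $j>\max_A\ell$, then the parents of $S$ lie in $V_{<j}$, so $P^*(d_j\mid v_{<j})=P(d_j\mid v_{<j})$. Averaging over the coordinates outside $D\cup T$ completes the proof. □

Taking $\ell$ to be the level, we define the *layered formula*

$$\psi_t(r)=\sum_{d\setminus r}\ \prod_{j\ge1}P^*(d_j\mid d_{<j},t_{<j}).\tag{4}$$

This is the g-formula of Robins (1986) with a particular grouping of the variables. It does not involve $\Gamma$, $\alpha$, or the position of $S$.

To show that Eq. (4) is optimal, we need many models that share one biased distribution. We obtain them by applying the $h$-transform of Doob (1957) along a path, which makes quantitative the matching of models in the necessity proof of Theorem 1.

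Fix a path $W_1\to\dots\to W_m\to S$, a finite set $\Xi$, an element $\xi_0\in\Xi$, and positive transition matrices $K_1,\dots,K_m$ on $\Xi$. Each $W_l$ consists of a *signal* $\xi_l\in\Xi$ and a *record*, and every other variable consists of a record only. For each variable, fix a positive distribution of its record given its parents and its own signal.

For $h:\Xi\to[1,\Gamma]$, put $h_m=h$ and $h_{l-1}=K_lh_l$. Let $M^h$ be the model with these record distributions and with

$$P(\xi_l\mid pa_{W_l})=K_l(\xi_{l-1},\xi_l)\frac{h_l(\xi_l)}{h_{l-1}(\xi_{l-1})},\qquad P(S=1\mid pa_S)=\frac1{h(\xi_m)}.\tag{5}$$

**Lemma 3** *The model $M^h$ is compatible with $G$ and has strength at most $\Gamma$. Its biased distribution $P^*(v)$ does not depend on $h$.*

**Proof.** The signal distributions are positive, and they sum to one because $h_{l-1}=K_lh_l$. The selection probability lies in $[1/\Gamma,1]$. In $P(v,S=1)$, the factors involving $h$ telescope to the constant $1/h_0(\xi_0)$, which normalization removes. □

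We will specify matrices and records that contain zeros. It is understood that each is mixed with the uniform distribution with weight $\eta$, and that $\eta\to0$. Since every $h_l\ge1$, the effect $P_t(r)$ is continuous at $\eta=0$, so we compute it there. Unspecified records are fair coins.

**Theorem 2** *Consider a query of selection depth $k$ in a Markovian diagram.*

*(i) For every $\alpha\in(0,\infty]$,*

$$\mathrm{Err}_\alpha=k\,\rho_\alpha,$$

*and the layered formula attains this value.*

*(ii) In every model of strength at most $\Gamma$, the odds of any event on $R$ under $P_t$ and under $\psi_t$ differ by at most a factor $\Gamma^k$. In particular,*

$$\Gamma^{-k}\psi_t(r)\le P_t(r)\le\Gamma^k\psi_t(r).$$

*(iii) There are pairs of models of strength at most $\Gamma$, with at most four values per variable and the same $P^*(v)$, in which the ratio of the two values of $P_t(r)$ is arbitrarily close to $\Gamma^{2k}$.*

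**Proof.** (upper bounds) By Lemma 2, the products in Eqs. (3) and (4) differ only in their first $k$ factors, and corresponding factors are $\Gamma$-close. Lemma 1 gives (ii) and the upper bound in (i). This finishes the case $k=0$, so assume $k\ge1$.

(lower bound in (i)) Choose a path into $S$ that has $k$ runs and starts in $D$. Call the first vertices $H_1,\dots,H_k$ of its runs the *heads*. The predecessor of every head other than $H_1=W_1$ lies in $T$.

Let $\Xi=\{*\}\cup(\{1,\dots,k\}\times\mathbb Z_n)$ and $\xi_0=*$. Each $K_l$ copies its input, with one exception: at $H_j$, the input $*$ is replaced by $(j,\omega_j)$ with $\omega_j$ uniform on $\mathbb Z_n$.

For each $j$, choose a directed path in $G_D$ from $H_j$ to $R$, and give the record of each vertex on it a $j$-th coordinate. At $H_j$ this coordinate is $\omega$ if the signal is $(j,\omega)$, and 0 otherwise. Later vertices copy it. A fixed function of $R$ therefore returns all $k$ coordinates.

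Let $\theta\in(0,1)$ with $\theta n$ an integer. Let $g:\mathbb Z_n\to\{1,\Gamma\}$ equal $\Gamma$ at exactly $\theta n$ points. For $s\in\mathbb Z_n^k$, define

$$h^s(*)=1,\qquad h^s(j,\omega)=g(\omega-s_j).$$

Signals other than $*$ are never altered, so $h^s_l=h^s$ on them for every $l$.

Let $t$ assign the signal $*$ to every treatment on the path. Under $do(t)$, every head receives $*$. By Eq. (5), the values $\omega_1,\dots,\omega_k$ are then independent in $M^{h^s}$, with laws proportional to $g(\cdot-s_j)$. Call their joint law $p^s$. It is the translate of $p^0$ by $s$.

By Lemma 3, any estimator returns the same distribution for all $s$. Map this distribution to $\mathbb Z_n^k$, and let $q$ be a limit point as $\eta\to0$. For $\Delta=\Delta_\alpha$ or $\Delta_{TV}$, the worst-case error of the estimator is at least

$$\begin{aligned}\max_s\Delta(p^s\|q)&\ge n^{-k}\sum_s\Delta\big(p^0\,\|\,q(\cdot+s)\big)\\&\ge\Delta(p^0\,\|\,\text{uniform})\\&\ge\Delta\big(\mathrm{Ber}(\phi_\Gamma(\theta))^{k}\,\|\,\mathrm{Ber}(\theta)^{k}\big).\end{aligned}\tag{6}$$

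The second step uses convexity, and the third applies $g$ to each coordinate. By additivity and continuity in $\theta$, the supremum over rational $\theta$ gives $\mathrm{Err}_\alpha\ge k\rho_\alpha$.

(iii) Use the same path with $\Xi=\{0,1\}$ and $\xi_0=0$. At a head, $K_l$ flips its input with probability $\theta$, and elsewhere it copies. The record of a vertex in $D$ is one bit. It equals 1 exactly when all parents in $D$ have record 1 and, if the vertex is a head, its signal differs from its input. Every head is an ancestor of $R$ in $G_D$. So the event $O$ that all records in $R$ equal 1 occurs exactly when all heads flip.

Take $h^+(\xi)=\Gamma^\xi$ and $h^-(\xi)=\Gamma^{1-\xi}$. As $\theta\to0$ we have $h_l\to h$, so a head with input $\xi$ flips with probability

$$(1+o(1))\,\theta\,h(1-\xi)/h(\xi).\tag{7}$$

If $t$ sets all treatment signals to 0, then $P_t(O)\sim\theta^k\Gamma^{\pm k}$ in $M^{h^\pm}$. Some $r\in O$ has a ratio at least as large as that of $O$, and by (ii) no ratio exceeds $\Gamma^{2k}$. □

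We have $k=0$ exactly when $D\cap A=\emptyset$, and every positive model has finite strength. Theorem 2 therefore contains the criterion of Theorem 1. The proof also shows why bias accumulates. Without intervention, only one signal reaches $S$, so selection of strength $\Gamma$ suffices to conceal the distortion. Under intervention, each treatment resets the signal, and all $k$ heads contribute to the outcome.

The factor $\Gamma^k$ is approached by rare events. Absolute errors grow more slowly. The limit in the next theorem is in the spirit of the central limit theorems of Dong, Roth, and Su (2022).

**Theorem 3** *In the setting of Theorem 2, let $\tau=\frac14\sqrt k\log\Gamma$. Then*

$$\frac{\tau}{\tau+\sqrt3}\le\mathrm{Err}_{TV}\le\min\{1,\tau\}.$$

*Along any sequence of problems with $k\to\infty$ and $\tau\to\lambda\in(0,\infty)$, we have $\mathrm{Err}_{TV}\to2\Phi(\lambda)-1$, where $\Phi$ is the standard normal distribution function. The layered formula achieves both the upper bound and the limit.*

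**Proof.** (bounds) The standard inequality $\Delta_{TV}^2\le1-e^{-\Delta_{1/2}}$ and Theorem 2 bound the squared error of Eq. (4) by $2k\log\cosh(\varepsilon/4)\le\tau^2$.

For the lower bound, let $\theta$ tend to $1/(1+\sqrt\Gamma)$ in Eq. (6). At this value $\phi_\Gamma(\theta)=1-\theta$. Code the $k$ coins as $\pm1$, let $\Sigma$ be their sum, and put $\beta=\cosh(\varepsilon/4)^{-k}$. The two product laws have densities $\beta e^{\pm\varepsilon\Sigma/4}$ with respect to fair coins. With expectations taken under fair coins, their distance is

$$\delta=\beta\,\mathbb E\sinh(\varepsilon|\Sigma|/4)=1-\beta\,\mathbb E e^{-\varepsilon|\Sigma|/4}.\tag{8}$$

Since $\mathbb E\Sigma^2=k$ and $\mathbb E\Sigma^4\le3k^2$, Hölder's inequality gives $\mathbb E|\Sigma|\ge\sqrt{k/3}$. Hence $\delta\ge\beta\tau/\sqrt3$ and $\delta\ge1-\beta$. Together these give $\delta\ge\tau/(\tau+\sqrt3)$.

(limit) Let $\zeta$ be standard normal. By the central limit theorem, Eq. (8) tends to $1-e^{-\lambda^2/2}\,\mathbb Ee^{-\lambda|\zeta|}=2\Phi(\lambda)-1$.

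For the matching upper bound, take any sequence of models. Let $p$ and $q$ be the products in Eqs. (3) and (4), with ratios $\Lambda_1,\dots,\Lambda_k$ as in Lemma 1. Expectations are now under $q$. Given the past, $\Lambda_j$ has mean 1 and variance $v_j\le\sigma^2:=e^{\rho_2}-1=\sinh^2(\varepsilon/2)$. Note that $k\sigma^2\to4\lambda^2$.

Put $w=k\sigma^2-\sum_jv_j\ge0$. Given all the variables, draw $\Lambda'$ with $\log\Lambda'\sim\mathcal N(-w/2,w)$, and let $\Lambda=\Lambda'\prod_j\Lambda_j$. By Jensen's inequality,

$$\Delta_{TV}(p\|q)=\mathbb E\Big(1-\prod_j\Lambda_j\Big)_+\le\mathbb E(1-\Lambda)_+.$$

For fixed real $u$, put $c=iu(iu-1)/2$. Then

$$\mathbb E\Lambda^{iu}=e^{ck\sigma^2}\,\mathbb E\prod_j\Lambda_j^{iu}e^{-cv_j}.$$

Since $|\Lambda_j-1|=O(\varepsilon)$, Taylor expansion shows that each factor has conditional mean $1+O(\varepsilon^3)$. The partial products have modulus at most $e^{u^2k\sigma^2/2}$, which is bounded. So the last expectation is $1+O(k\varepsilon^3)\to1$, and $\log\Lambda$ converges in law to $\mathcal N(-2\lambda^2,4\lambda^2)$. As $(1-e^z)_+$ is bounded and continuous, $\mathbb E(1-\Lambda)_+\to2\Phi(\lambda)-1$. □

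Effects are often reported as a risk ratio $P_t(O)/P_{t'}(O)$, where $O$ is a nonempty event on $R$. Here part of the error may cancel.

**Theorem 4** *In the setting of Theorem 2, suppose some treatment has a child in $D$. Let $k'$ be the largest number of edges from $T$ to $D$ on a directed path into $S$. Then the minimax absolute error in estimating the log risk ratio is exactly $(k+k')\log\Gamma$. The worst case is taken as in Definition 2, and also over $t'$ and $O$.*

**Proof.** Every edge from $T$ to $D$ starts a run, and every run except possibly the first starts this way. So $k=k'$ or $k=k'+1$.

(upper bound) If $k=k'$, apply Theorem 2(ii) to the numerator and the denominator.

If $k=k'+1$, use Eq. (4) with a different layering. Assign to each vertex one plus the largest number of edges from $T$ to $D$ on a path ending there. The first factor is then $P^*(d_1)$, which is common to $t$ and $t'$. Since $P(d_1)/P^*(d_1)$ lies in one interval $[a,a\Gamma]$, this factor changes the risk ratio by at most a factor $\Gamma$. The other $k'$ biased factors change the numerator and the denominator by at most $\Gamma^{k'}$ each.

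(lower bound) We may assume $k\ge1$. If $k=k'$, take a path with $k'$ edges from $T$ to $D$ that starts at the tail of the first one. Use the construction of Theorem 2(iii), with $t$ setting all treatment signals to 0 and $t'$ setting them to 1. By Eq. (7), the risk ratio in $M^{h^\pm}$ tends to $\Gamma^{\pm2k'}$.

If $k=k'+1$, take a path with $k$ runs that starts at $H_1$. Treat $H_2,\dots,H_k$ as just described, but let $K_1$ draw $\xi_1$ uniformly. In $M^{h^\pm}$ the odds of $\xi_1=1$ tend to $\Gamma^{\pm1}$. Choose a treatment with a child in $D$ and give it an extra bit, set to 1 by $t$ and to 0 by $t'$. Use further record coordinates to copy this bit and $\xi_1$ through $D$ to $R$. Let $O$ be the event that these two bits agree and $H_2,\dots,H_k$ all flip. Under either intervention, $\xi_1$ and the flips are independent, so the risk ratio tends to $\Gamma^{\pm(2k'+1)}$.

In both cases, two models with the same $P^*(v)$ have log risk ratios approaching $\pm(k+k')\varepsilon$. □

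We illustrate these results with three diagrams.

- In $X\to Y\to S$, the effect $P_x(y)$ has depth 1.
- Adding $X\leftarrow Z\to Y$ gives $D=\{Z,Y\}$, and the path $Z\to X\to Y\to S$ has two runs. The back-door formula applied to $P^*$ is optimal. The best guarantee is $\Gamma^2$ for the effect and $\Gamma^3$ for a risk ratio.
- Take $Z_1\to X_1\to Z_2\to\dots\to Z_n\to X_n\to Y$, with $Z_j\to Y$ for all $j$ and $T=\{X_1,\dots,X_n\}$. Selection on $Z_j$ alone has depth $j$, so selection of a given strength does more harm the later it occurs.

## Recovery Error in Semi-Markovian Models

Latent variables can carry bias even when $D\cap A=\emptyset$. Consider $Z\to X\to Y$ with $Z\leftrightarrow Y$ and $Z\to S$. Here $D=\{Y\}$, yet selection distorts the hidden cause of $Y$.

We therefore form the diagram $\tilde G$ in which each bidirected edge is replaced by its own latent parent. *Levels and the depth $k$ are now computed in $\tilde G$*, where the role of $D$ is played by $D$ together with its latent parents. The symbols $A$ and $D$ still denote sets of observed variables. By Theorem 2, the error would be $k\rho_\alpha$ if the latent variables were measured. We look for conditions under which hiding them costs nothing.

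Write $Q[H]=P_{v\setminus h}(h)$, which is a positive function of $H$ and its parents. A *c-component* is a connected component of the graph of bidirected edges. We use the following facts from Tian and Pearl (2002).

**Lemma 4** *Let $H\subseteq V$.*

*(i) If $H'$ is ancestral in $G_H$, then $Q[H']=\sum_{h\setminus h'}Q[H]$.*

*(ii) $Q[H]=\prod_CQ[C]$, where $C$ ranges over the c-components of $G_H$. For any topological order of $H$, we have $Q[C]=\prod_{V_i\in C}Q[H^{\le i}]/Q[H^{<i}]$, where $H^{\le i}$ and $H^{<i}$ are the initial segments that end at and just before $V_i$.*

Define $L[H]=Q[H]/Q[H\cap A]$. Since the parents of $S$ lie in $A$, the quantity $L[V]=P(v\setminus a\mid a)=P^*(v\setminus a\mid a)$ is known exactly. The idea of working conditionally on $A$ appears in Lemma 3 of Bareinboim and Tian (2015) and is developed by Abouei et al. (2024). We need it in the following form.

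**Lemma 5** *Let $A\subseteq H\subseteq V$, order $H$ topologically with $A$ first, and let $C$ be a c-component of $G_H$. Then*

$$L[C]=\prod_{V_i\in C\setminus A}\frac{\sum_{h^{>i}}L[H]}{\sum_{v_i,\,h^{>i}}L[H]},\tag{9}$$

*where $H^{>i}=H\setminus H^{\le i}$. If $W\in C\setminus A$ has no child in $C$, then*

$$L[H\setminus\{W\}]=L[H]\,\frac{\sum_wL[C]}{L[C]}.\tag{10}$$

**Proof.** Expand $Q[C]$ by Lemma 4(ii). The set $C\cap A$ is a union of c-components of $G_A$, so the factors with $V_i\in A$ multiply to $Q[C\cap A]$. In each remaining factor, use Lemma 4(i), substitute $Q[H]=P(a)L[H]$, and cancel $P(a)$. This gives Eq. (9).

By Lemma 4, $Q[H\setminus\{W\}]=Q[H\setminus C]\sum_wQ[C]=Q[H]\sum_wQ[C]/Q[C]$. Divide by $P(a)$ and cancel $Q[C\cap A]$, which does not depend on $w$. This gives Eq. (10). □

The lemma justifies the following procedure.

> **Function PEEL($F,P^*,G$)**
>
> INPUT: a set $F$ with $G_F$ a single c-component, the biased distribution, and the diagram.
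>
> OUTPUT: $L[F]$ in terms of $P^*$, or FAIL.
>
> 1. Set $H=V$ and $L[H]=P^*(v\setminus a\mid a)$.
> 2. While some $W\in H\setminus(A\cup F)$ has no child in its own c-component of $G_H$, apply Eqs. (9) and (10) and delete $W$ from $H$.
> 3. If $F$ is a c-component of $G_H$, return $L[F]$ by Eq. (9). Otherwise return FAIL.

Next we collect the variables that can share the first biased factor. Let $T^+$ be the set of treatments that have positive level and a child in $D$. Let $De(T^+)$ consist of $T^+$ and its descendants. Define

$$B=A\setminus De(T^+),\qquad N=\{V_i\in A:\ell(V_i)=0\},\qquad E=D\cup B.$$

These sets have three properties.

(a) $N\subseteq B$, and both are ancestral. This holds because $A$ is ancestral and levels never decrease along edges.

(b) $N$ is disjoint from $D$, and no bidirected edge joins them. Such an edge would give its endpoint in $N$ a latent parent of level 1.

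(c) A vertex of $D$ lies in $De(T^+)$ exactly when its level is at least 2. Indeed, the second run of a path is entered from $T^+$, and the level increases along any path from $T^+$ to $D$.

For $2\le j\le k$, let $D'_j=D_j\cap A$. By (c), $E\cap A$ is the disjoint union of $B,D'_2,\dots,D'_k$. Order $A$ topologically by listing $B$ first and the remaining vertices by level, with $D'_j$ first within level $j$. Let $A_j$ be the set of vertices that precede $D'_j$.

We say that *the procedure succeeds* if PEEL succeeds on every c-component $F$ of $G_E$ with $F\not\subseteq B$. This can be checked in polynomial time. In that case, fix the values of $N$ and $V\setminus E$, following $t$ on treatments and choosing arbitrarily elsewhere, and return

$$\psi_t(r)=\sum_{e\setminus(n\cup r)}P^*(b\setminus n\mid n)\ \prod_{j=2}^kP^*(d'_j\mid a_j)\ \prod_{F\not\subseteq B}L[F].\tag{11}$$

To analyze failure, we use the standard obstruction to identifiability (Huang and Valtorta 2006; Shpitser and Pearl 2006), in the form restated by Abouei et al. (2024). Let $F$ be a c-component of $G_D$. A *hedge* for $F$ is a set $C\supsetneq F$ such that $G_C$ is a single c-component and every vertex of $C$ is an ancestor of $F$ in $G_C$. If a hedge exists, then two models have the same positive $P(v)$ and different $P_t(R)$ for some $t$.

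**Theorem 5** *Consider a query of selection depth $k$ in a semi-Markovian diagram.*

*(i) The lower bounds of Theorems 2 and 3 hold. In particular, $\mathrm{Err}_\alpha\ge k\rho_\alpha$.*

*(ii) If the procedure succeeds, then Theorems 2 and 3 hold in full, with Eq. (11) in place of Eq. (4). In particular, $\mathrm{Err}_\alpha=k\rho_\alpha$ for all $\alpha$.*

*(iii) The procedure succeeds whenever RC recovers the effect.*

*(iv) Suppose every c-component of $G$ that meets both $A$ and $D\setminus B$ lies inside $E$, as happens when no bidirected edge touches $A$. If the procedure fails, then $\mathrm{Err}_\alpha=\infty$ for all $\alpha$.*

**Proof.** (i) Apply the constructions of the previous section to $\tilde G$. The resulting models are compatible with $G$. They agree on the biased distribution of all variables, and hence on $P^*(v)$.

(ii) Let $C$ be a c-component of $G_{E\cap A}$. If $C\subseteq B$, it is a c-component of $G_B$. Otherwise $C$ lies in some $F\not\subseteq B$. Success of PEEL implies that no bidirected edge joins $F$ to $A\setminus F$, so $C$ is then a c-component of $G_A$. In either case, Lemma 4 shows that $Q[C]$ is the product over $V_i\in C$ of the probability of $v_i$ given its predecessors in $A$. Multiplying over $C$,

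$$Q[E\cap A]=P(b)\prod_{j=2}^kP(d'_j\mid a_j).\tag{12}$$

Since $L[F]=1$ for $F\subseteq B$, Lemma 4(ii) also gives

$$Q[E]=Q[E\cap A]\prod_{F\not\subseteq B}L[F].\tag{13}$$

The set $E\cap A$ is ancestral in $G_E$. By Lemma 4(i), the product of the $L[F]$ is therefore a conditional distribution on $E\setminus A$.

A parent of $D$ outside $D$ is either in $T^+$, and so outside $E$, or is a treatment of level 0. Every such parent thus lies in $N\cup(V\setminus E)$ and has been fixed according to $t$. It also follows that $D\cup N$ is ancestral in $G_E$. By Lemma 4 and properties (a) and (b),

$$\sum_{e\setminus(d\cup n)}Q[E]=Q[D\cup N]=Q[D]\,P(n).\tag{14}$$

Now $P_t(r)=\sum_{d\setminus r}Q[D]$. Eqs. (12)–(14) show that this equals the right side of Eq. (11) with $P$ in place of $P^*$ in the leading factors. There are at most $k$ such factors, since for $k=0$ we have $B=N$ and the first factor is absent. Each is $\Gamma$-close to its counterpart, and the final conditional distribution is exact. This is the setting of Lemma 1, which is all that the upper bounds of Theorems 2 and 3 require.

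(iii) Let $F$ be a c-component of $G_D$, and let $H$ be the final set in PEEL. By the stopping rule and acyclicity:

(∗) Every vertex of $H$ has a directed path to $A\cup F$ within its own c-component of $G_H$.

RC discards vertices that are ancestors of neither $F$ nor $S$, and c-components disjoint from $A\cup F$. By (∗) and induction, it never discards a vertex of $H$ in these steps. It can succeed only by passing to the routine Identify a c-component that contains $F$ and is disjoint from $A$. That set contains the c-component $C\supseteq F$ of $G_H$. By (∗), every vertex of $C$ is then an ancestor of $F$ in $G_C$.

Identify alternately restricts to the ancestors of $F$ and to the c-component of $F$, and it succeeds only on reaching $F$. Neither restriction removes a vertex of $C$. So success of RC forces $C=F$, and PEEL succeeds. Moreover, $F$ is disjoint from $A$ and has no bidirected edge to $A$. When this holds for all $F$, the c-components of $G_E$ not contained in $B$ are exactly those of $G_D$, and the procedure succeeds.

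(iv) Suppose PEEL fails on $F\not\subseteq B$. Let $C'$ be the c-component of $G$ containing $F$, and note that $C'$ meets $D\setminus B$. If $C'$ met $A$, it would lie in $E$ and so equal $F$, and PEEL would succeed. Hence $C'\cap A=\emptyset$, and $F$ is a c-component of $G_D$. By (∗), the c-component of the final $G_H$ that contains $F$ is a hedge.

Take two models with the same positive $P(v)$ and different $P_t(R)$. For $1\le j\le J$, let $M_j$ consist of $J$ groups of $m$ independent copies, so that each variable is a tuple. Use the second model in group $j$ and the first model elsewhere, and select with constant probability. All the $M_j$ have the same $P^*(v)$.

Intervene with $t$ in every copy. By the law of large numbers, some function of $R$ equals $j$ in $M_j$, for each $j$, with probability tending to 1 as $m\to\infty$. The divergence $\Delta_\alpha$ of the point mass at $j$ from a distribution $q$ is $-\log q(j)$. By lower semicontinuity, $\mathrm{Err}_\alpha\ge\min_q\max_j(-\log q(j))=\log J$. Since $J$ is arbitrary, the error is infinite. □

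We close with examples for the effect $P_x(y)$.

In the diagram that opened this section, $B=\{Z\}$ and $E=\{Z,Y\}$. Eq. (11) becomes $\sum_zP^*(z)P^*(y\mid x,z)$, which is optimal with $k=1$. If $Y\to S$ is added, the same formula is optimal with $k=2$.

Next take $Z\to X\to Y$ with $Y\leftrightarrow Z\leftrightarrow W_1\to S$ and $X\leftrightarrow W_2\to S$. The depth is 0, and PEEL succeeds by deleting $X$ and then $Z$, so recovery is exact. The method of Abouei et al. (2024) also covers this diagram. RC, as printed in 2015, fails here because both c-components contain an ancestor of $S$. For this reason we have not relied on the completeness statement of Correa, Tian, and Bareinboim (2019).

Finally, the front-door diagram $X\to Z\to Y\to S$ with $X\leftrightarrow Y$ lies outside the class in (iv), and the procedure fails. For such diagrams we obtain only the lower bounds in (i).

## Conclusions

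In Markovian models, the selection depth determines how accurately a causal effect can be recovered under selection of bounded strength. Depth zero is the recoverability condition of Bareinboim and Tian (2015). Each further unit of depth costs exactly $\rho_\alpha$ in Rényi divergence, while absolute error grows as the square root of the depth until it saturates. The layered formula achieves these bounds without knowledge of where selection acts or how strong it is.

Theorem 5 carries the same law to a class of semi-Markovian problems that includes everything RC solves. The exact error for the remaining semi-Markovian diagrams is left open. Our lower bounds are worst-case statements, so particular domains or data sets may admit narrower intervals.
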